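# SEMI-MARKOV CONTROL MODELS WITH AVERAGE COSTS: A PROOF BY A SINGLE CONTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luque-Vásquez and Hernández-Lerma proved that a semi-Markov control model on Borel spaces, with possibly unbounded costs, has (i) a solution to the average cost optimality equation and (ii) a strong average cost optimal stationary policy. We derive both conclusions from one application of Banach's fixed point theorem to an explicit operator. We keep their compactness, continuity, growth, minorization and drift conditions and their bounds on the mean holding times. Their irreducibility and aperiodicity conditions are not needed, and no ergodic theory is used.

*Mathematics Subject Classification*: 90C40, 93E20.

*Key words and phrases*: semi-Markov control models, average cost, optimality equation, weighted norms, contraction.

## 1. Introduction

The subject of this paper is the main theorem of Luque-Vásquez and Hernández-Lerma [11, Theorem 3.5] on semi-Markov control models (SMCMs) with the average cost (AC) criterion. Under regularity and stochastic stability hypotheses, partly taken from [6], that theorem provides a solution $(j,h)$ to the AC optimality equation (ACOE) and a strong AC-optimal stationary policy. We give a short proof of its full conclusion (Theorem 3.5 below) from a subset of its hypotheses (Assumptions 3.1 and 3.2).

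The method is to add to the transition law $Q$ an explicit multiple of the minorizing measure $\nu$. The dynamic programming operator of the new kernel is a contraction, and both $j$ and $h$ are read off from its fixed point. This compares with earlier work as follows.

(a) The proof in [11] uses Harris recurrence, geometric ergodicity uniformly over stationary policies, the Poisson equation, Schweitzer's data transformation [12], an optimality inequality obtained as in [6], and policy iteration. None of these appears here. Nor do we approximate the model by perturbed ones, as is done under related hypotheses in [9].

(b) The simplest earlier method we know for unbounded costs is the fixed point approach of Vega-Amaya [14, 15]. It subtracts a minorant $\phi(x,a)\nu$ from $Q$ and obtains, for a given $j$, a contraction with fixed point $h_j$. This function solves the ACOE provided that $\int h_j\,d\nu=0$, so a second argument is needed to identify the right $j$. In [14, 15] that argument uses the invariant measures of the stationary policies. Küenle and Schurath [10], for Markov games, instead prove continuity and monotonicity of a family of fixed points with respect to a parameter. The present proof has no parameter and no second argument. Moreover, $\phi$ does not occur in our operator, so its dependence on the control, about which [11] assumes no regularity, plays no role.

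(c) The change of unknown that we use is due to Akian and Gaubert [1]; see also [2, §III]. For a finite state space, unit holding times and a point mass $\nu$, the kernel (9) below is theirs. Feinberg and Huang [4, 5] carried it to infinite state spaces. These works use a bounded Lyapunov function $v$, and the contraction modulus is $1-1/\sup v$. Indeed, [4, Remark 14 of the arXiv version] notes that the transformation studied there does not apply with unbounded weights. What we add is Lemma 5.2: under the geometric drift condition, the kernel contracts the weight $v-m$, where $m$ is a lower bound on the mean holding times, even when $v$ is unbounded. Adjusting a Lyapunov weight by a constant is an idea of Hairer and Mattingly [7], used for control problems in [13]. There a constant is added and a seminorm is contracted.

Apart from basic measure theory, we quote only Banach's theorem and a standard measurable selection theorem.

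Sections 2 and 3 describe the model and state the hypotheses and the theorem. Section 4 collects routine facts. Section 5 defines the new kernel and proves the one estimate on which the argument rests. The theorem is proved in Section 6. Section 7 gives a replacement model that satisfies our hypotheses but not those of [11].

**Terminology and notation.** By a *Borel space* we mean a Borel subset of a complete separable metric space. "Measurable" means Borel measurable, and "l.s.c." means lower semicontinuous. For a measure $\nu$ and a kernel $Q$ we write
$$\nu(u):=\int u\,d\nu,\qquad Qu(x,a):=\int u(y)\,Q(dy\mid x,a).$$
Inequalities between measures are understood to hold on every Borel set.

## 2. The semi-Markov control model

We work with the model $(X,A,\{A(x):x\in X\},Q,F,D,d)$ of [11]. The *state space* $X$ and the *control set* $A$ are Borel spaces, and $A(x)\subset A$ is the nonempty set of controls admissible at $x$. The set
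$$\mathbf K:=\{(x,a):x\in X,\ a\in A(x)\}$$
is Borel. The set $\mathbf F$ of measurable maps $f:X\to A$ with graph in $\mathbf K$ is assumed to be nonempty.

If the control $a$ is chosen in the state $x$, then the next state has law $Q(\cdot\mid x,a)$ and the sojourn time has law $F(\cdot\mid x,a)$. Here $Q$ and $F$ are stochastic kernels, on $X$ and on $[0,\infty)$ respectively, given $\mathbf K$. The measurable functions $D$ and $d$ on $\mathbf K$ are an immediate cost and a cost rate. The *mean holding time* and the *mean cost of a stage* are thus
$$\tau(x,a):=\int t\,F(dt\mid x,a),\qquad C(x,a):=D(x,a)+\tau(x,a)d(x,a).$$

Let $x_n$ and $a_n$ be the state and the control at the $n$th decision time $T_n$, where $T_0:=0$, and let $\delta_{n+1}:=T_{n+1}-T_n$.

**DEFINITION 2.1.** A *policy* is a sequence $\pi=\{\pi_n\}$ of stochastic kernels, where $\pi_n$ selects $a_n\in A(x_n)$ given the history $i_n:=(x_0,a_0,\delta_1,\dots,x_{n-1},a_{n-1},\delta_n,x_n)$. We write $\Pi$ for the set of policies. Each $f\in\mathbf F$ is identified with the *stationary policy* $a_n=f(x_n)$.

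A policy $\pi$ and an initial state $x_0=x$ determine the law of the process. The corresponding expectation $E_x^\pi$ satisfies, for measurable $u\ge0$,
$$E_x^\pi[u(x_{n+1})\mid i_n,a_n]=Qu(x_n,a_n),\qquad E_x^\pi T_n=E_x^\pi\sum_{k=0}^{n-1}\tau(x_k,a_k).\tag{1}$$

**DEFINITION 2.2** (see [11, (2)]). The *expected average cost* is $J(\pi,x):=\limsup_{n\to\infty}J_n(\pi,x)$, where
$$J_n(\pi,x):=\frac{E_x^\pi\sum_{k=0}^{n-1}C(x_k,a_k)}{E_x^\pi T_n}.\tag{2}$$
Let $J(x):=\inf_{\pi\in\Pi}J(\pi,x)$. A policy $\pi$ is *AC-optimal* if $J(\pi,x)=J(x)$ for every $x\in X$.

## 3. The optimality conditions and main result

The following hypotheses are Assumptions 3.1 and 3.2(a),(b) of [11].

**ASSUMPTION 3.1.** There are a measurable function $v:X\to[1,\infty)$ and positive constants $\gamma,m,M$ such that, for every $x\in X$:

(a) $A(x)$ is compact.

(b) $C(x,\cdot)$ is l.s.c., $|C(x,\cdot)|\le\gamma v(x)$, and $Qv(x,\cdot)$ is continuous on $A(x)$.

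(c) $Qu(x,\cdot)$ is continuous on $A(x)$ for every bounded measurable $u$.

(d) $\tau(x,\cdot)$ is continuous on $A(x)$, and $m\le\tau(x,\cdot)\le M$.

**ASSUMPTION 3.2.** There are a probability measure $\nu$ on $X$ with $\nu(v)<\infty$, a number $0<\alpha<1$, and measurable functions $\phi_f\ge0$ $(f\in\mathbf F)$ such that, for all $x\in X$ and $f\in\mathbf F$:

(a) $Q(\cdot\mid x,f(x))\ge\phi_f(x)\,\nu(\cdot)$.

(b) $Qv(x,f(x))\le\phi_f(x)\,\nu(v)+\alpha v(x)$.

**REMARK 3.3.** Two more conditions are imposed in [11]: the aperiodicity condition $\inf_{f\in\mathbf F}\nu(\phi_f)>0$, and irreducibility, with respect to a common measure, of the chains induced by stationary policies. We use neither.

Let $L_v^\infty$ be the Banach space of measurable functions $u:X\to\mathbb R$ with $\|u\|_v:=\sup_x|u(x)|/v(x)<\infty$.

**DEFINITION 3.4.** A number $j$ and a measurable function $h$ form a *solution to the ACOE* if
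$$h(x)=\min_{a\in A(x)}\{C(x,a)-j\tau(x,a)+Qh(x,a)\}\qquad\forall x\in X.\tag{3}$$

**THEOREM 3.5.** *Under Assumptions 3.1 and 3.2 there are $j\in\mathbb R$, $h\in L_v^\infty$ and $f^*\in\mathbf F$ with the following properties.*

(a) *The pair $(j,h)$ solves the ACOE, and $f^*$ attains the minimum:*
$$h(x)=C(x,f^*(x))-j\tau(x,f^*(x))+Qh(x,f^*(x))\qquad\forall x\in X.\tag{4}$$

(b) *The policy $f^*$ is strong AC-optimal with cost $j$, that is,*
$$j=J(f^*,x)\le\liminf_{n\to\infty}J_n(\pi,x)\le J(\pi,x)\qquad\forall\pi\in\Pi,\ x\in X.\tag{5}$$
*In particular, $f^*$ is AC-optimal and $J(x)=j$ for all $x\in X$.*

Assumptions 3.1 and 3.2 are in force in Sections 4–6.

## 4. Preliminary results

Multiplying $v$ by a constant $\ge1$ preserves both assumptions and the set $L_v^\infty$. Using the constant $\max\{1,2M/(1-\alpha)\}$, we may and do suppose that
$$m\le\tau(x,a)\le\tfrac12(1-\alpha)v(x)\qquad\forall(x,a)\in\mathbf K.\tag{6}$$
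With this normalization, put $b:=\nu(v)$.

Given $(x,a)\in\mathbf K$, we obtain $f\in\mathbf F$ with $f(x)=a$ by redefining any member of $\mathbf F$ at the single point $x$. Hence, by Assumption 3.2, for each $(x,a)\in\mathbf K$ there is a number $\phi\ge0$ such that
$$Q(\cdot\mid x,a)\ge\phi\,\nu(\cdot),\qquad Qv(x,a)\le\phi b+\alpha v(x).\tag{7}$$
The first inequality forces $\phi\le1$, and so
$$Qv(x,a)\le b+\alpha v(x)\qquad\forall(x,a)\in\mathbf K.\tag{8}$$

We need two standard facts. The first is a special case of the selection theorem of Brown and Purves [3, Corollary 1]. It requires only that $\mathbf K$ be Borel with nonempty compact sections $A(x)$.

**LEMMA 4.1.** *If $G:\mathbf K\to\mathbb R$ is measurable and each $G(x,\cdot)$ is l.s.c., then some $f\in\mathbf F$ satisfies $G(x,f(x))=\min_{a\in A(x)}G(x,a)$ for all $x\in X$. In particular, the minimum is measurable in $x$.*

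The second is in [8, Lemma 8.3.7], and we include its proof.

**LEMMA 4.2.** *If $u\in L_v^\infty$, then $Qu$ is finite and measurable on $\mathbf K$, and each $Qu(x,\cdot)$ is continuous.*

*Proof.* Finiteness follows from (8), and measurability holds because $Q$ is a kernel. For measurable $z\ge0$, the function $Qz(x,\cdot)=\sup_nQ(\min\{z,n\})(x,\cdot)$ is l.s.c. by Assumption 3.1(c). Take $z=\|u\|_v\,v\pm u$ and subtract the finite continuous function $\|u\|_v\,Qv(x,\cdot)$. This shows that both $Qu(x,\cdot)$ and $-Qu(x,\cdot)$ are l.s.c. ∎

## 5. The associated kernel

We shall merge the unknowns $j$ and $h$ into the single function $h+jv$. The kernel that governs this function is the following version of the one in [1, 2].

**DEFINITION 5.1.** For $(x,a)\in\mathbf K$ let
$$\widehat Q(\cdot\mid x,a):=Q(\cdot\mid x,a)+g(x,a)\,\nu(\cdot),\qquad g(x,a):=\frac{v(x)-Qv(x,a)-\tau(x,a)}{b}.\tag{9}$$
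Also let
$$w:=v-m,\qquad\varepsilon:=\frac{1-\alpha}{2b},\qquad\beta:=1-m\varepsilon.$$

By (6) we have $v\ge2m$, and hence $b\ge2m$. Therefore $v/2\le w\le v$ and $0<\beta<1$. Note that $g$ can be negative, and that the total mass of $\widehat Q$ can exceed one.

**LEMMA 5.2.** *For every $(x,a)\in\mathbf K$, the measure $\widehat Q(\cdot\mid x,a)$ is nonnegative and*
$$\widehat Qw(x,a)\le\beta w(x).$$

*Proof.* Fix $(x,a)$ and take $\phi$ as in (7). By (7) and (6),
$$g(x,a)\ge\frac{(1-\alpha)v(x)-\tau(x,a)}{b}-\phi\ge\varepsilon v(x)-\phi.$$
Since $Q(\cdot\mid x,a)\ge\phi\nu(\cdot)$, it follows that
$$\widehat Q(\cdot\mid x,a)\ge\varepsilon v(x)\,\nu(\cdot)\ge0.$$
Moreover, (9) gives $\widehat Qv(x,a)=v(x)-\tau(x,a)\le w(x)$. Consequently,
$$\widehat Qw(x,a)=\widehat Qv(x,a)-m\,\widehat Q(X\mid x,a)\le w(x)-m\varepsilon v(x)\le\beta w(x).\qquad∎$$

## 6. Proof of Theorem 3.5

(a) Give $L_v^\infty$ the equivalent norm $\|u\|_w:=\sup_x|u(x)|/w(x)$, and define
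$$Uu(x):=\min_{a\in A(x)}\{C(x,a)+\widehat Qu(x,a)\},\qquad u\in L_v^\infty.$$
By Lemma 4.2 and Assumption 3.1(d), the function $\widehat Qu=Qu+\nu(u)g$ is measurable on $\mathbf K$ and continuous in $a$. Since $C(x,\cdot)$ is l.s.c., Lemma 4.1 shows that the minimum is attained by a member of $\mathbf F$ and that $Uu$ is measurable. By Lemma 5.2, $|Uu|\le\gamma v+\beta\|u\|_w\,w$, so $U$ maps $L_v^\infty$ into itself. The same lemma gives, for $u,u'\in L_v^\infty$,
$$|Uu(x)-Uu'(x)|\le\sup_{a\in A(x)}\widehat Q|u-u'|(x,a)\le\beta\,\|u-u'\|_w\,w(x).$$
By Banach's theorem, $U$ has a unique fixed point $u^*\in L_v^\infty$. Let $f^*\in\mathbf F$ attain the minimum in $Uu^*$, and set
$$j:=\nu(u^*)/b,\qquad h:=u^*-jv\in L_v^\infty.$$
Then, by (9),
$$\begin{aligned}\widehat Qu^*(x,a)&=Qu^*(x,a)+j\,[v(x)-Qv(x,a)-\tau(x,a)]\\&=Qh(x,a)-j\tau(x,a)+jv(x).\end{aligned}\tag{10}$$
Substituting (10) into $u^*=Uu^*$ and subtracting $jv(x)$ from both sides yields (3) and (4).

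(b) This is the usual verification argument, as in [11, §6]. Fix $\pi\in\Pi$ and $x\in X$. By (1), (8) and induction,
$$E_x^\pi v(x_n)\le v(x)+\frac b{1-\alpha}\qquad\forall n\ge0.$$
Hence $C(x_n,a_n)$, $\tau(x_n,a_n)$ and $h(x_n)$ are integrable, and $E_x^\pi h(x_n)$ is bounded in $n$. By (3) and (1),
$$E_x^\pi C(x_k,a_k)\ge j\,E_x^\pi\tau(x_k,a_k)+E_x^\pi h(x_k)-E_x^\pi h(x_{k+1}).$$
Summing over $k<n$ and dividing by $E_x^\pi T_n\ge nm$, we get
$$J_n(\pi,x)\ge j+\frac{h(x)-E_x^\pi h(x_n)}{E_x^\pi T_n}.$$
For $\pi=f^*$ both inequalities are equalities, by (4). The last fraction tends to $0$, so $\liminf_nJ_n(\pi,x)\ge j=\lim_nJ_n(f^*,x)$. This proves (5). ∎

**REMARK 6.1.** The proof has three by-products.

(a) *Uniqueness.* Let $(j',h')$ solve (3) with $h'\in L_v^\infty$. After subtracting a constant from $h'$, we may assume that $\nu(h')=0$. Then $u':=h'+j'v$ satisfies $\nu(u')/b=j'$, and the computation (10) shows that $Uu'=u'$. Thus $u'=u^*$, so $j$ is unique and $h$ is unique in $L_v^\infty$ up to an additive constant.

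(b) *Successive approximations.* For $u_0\in L_v^\infty$ let $u_n:=U^nu_0$, $j_n:=\nu(u_n)/b$ and $h_n:=u_n-j_nv$. Since $w\le v$,
$$|j_n-j|\le\beta^n\|u_0-u^*\|_w,\qquad\|h_n-h\|_v\le2\beta^n\|u_0-u^*\|_w.$$

(c) *Unbounded holding times.* The bound $\tau\le M$ served only to obtain (6). It can therefore be weakened to $\tau(x,a)\le Mv(x)$, a growth condition considered in [16].

## 7. Example: a periodic replacement model

The following example shows that Assumptions 3.1 and 3.2 are strictly weaker than the hypotheses of [11].

Let $X=\{0,1,2,\dots\}$ record the number of stages for which a device has been in service, and let $A(x)=A=[7/8,1]$. From an even state $x$ the system moves to $x+1$. At an odd state $x$ the device is replaced with probability $a$, in which case the next state is $0$; otherwise the next state is $x+1$. The sojourn time equals $1+a$, and $C(x,a)=x+a$.

**PROPOSITION 7.1.** *This model satisfies Assumptions 3.1 and 3.2. However, every choice of $\nu$ and $\phi_f$ satisfying Assumption 3.2(a) has $\nu(\phi_f)=0$.*

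*Proof.* Let $v(2k):=2^{k+1}$ and $v(2k+1):=2^k$ for $k\ge0$. The functions $C$, $\tau$ and $Qu$ are affine in $a$, and Assumption 3.1 holds with $\gamma=2$, $m=1$ and $M=2$.

Let $\nu$ be the unit mass at $0$. Put $\phi_f(x):=f(x)$ for odd $x$ and $\phi_f(x):=0$ for even $x$. Then Assumption 3.2(a) holds. For even $x$ we have $Qv(x,a)=v(x)/2$, and for odd $x$,
$$Qv(x,a)=a\,v(0)+4(1-a)v(x)\le a\,\nu(v)+v(x)/2.$$
Hence Assumption 3.2(b) holds with $\alpha=1/2$.

Finally, any $\nu$ and $\phi_f$ satisfying Assumption 3.2(a) obey $\phi_f(x)\nu(\{x\})\le Q(\{x\}\mid x,f(x))=0$ for all $x$. Summing over $x$ gives $\nu(\phi_f)=0$. ∎
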